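# Dimension-dependent minimax rates for time-changed Lévy processes in the mildly ill-posed case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy process with $d\ge2$ independent components runs on one independent, unobserved clock and is sampled at low frequency. The clock has known mean and unknown law. We estimate the Lévy density of the first component. We assume that the derivative of the clock's Laplace transform is of order $|z|^{-\alpha}$, that the first characteristic exponent grows at most like $|u|^\gamma$, and that the other components scale like stable processes of indices $\gamma_2,\dots,\gamma_d$. These indices are known. Under further mixing, moment and regularity conditions, the minimax sup-norm rate for smoothness $s$ on an interval away from the origin is
$$(\log n/n)^{s/(2s+1+\vartheta)},\qquad \vartheta=\gamma\max\{\alpha,2\alpha-D\},\qquad D=\sum_{l\ge2}1/\gamma_l,$$
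with $\log^2n$ in place of $\log n$ if $D=\alpha$. A weighted version holds on the whole line. The rate of Belomestny (2011) has the larger exponent $2\alpha\gamma$ in place of $\vartheta$. If $D>\alpha$, observing the clock would not improve the rate.

## 1. Introduction

Nonparametric estimation of jump measures from discrete data was begun by Rubin and Tucker (1959) and Basawa and Brockwell (1982). When the sampling step shrinks, large increments reveal individual jumps. When it is fixed, one faces an inverse problem of deconvolution type [Neumann and Reiß (2009)]. This paper concerns a fixed step.

Let $L$ be a Lévy process and $\mathcal T$ an independent nondecreasing process. The time-changed process $Y_t=L_{\mathcal T(t)}$ is a standard model for returns with stochastic volatility [Carr et al. (2003)]. For high-frequency data, Figueroa-López (2009) estimated its Lévy density and Bull (2014) its time change. For low-frequency data, Belomestny and Panov (2013) estimated its jump activity.

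The closest work is Belomestny (2011). It shows that the Lévy densities can be estimated without knowing the law of the clock, provided that $L$ has at least two independent components and $\mathrm E\mathcal T(t)=t$. Suppose that the Laplace transform $\mathcal L$ of a clock increment satisfies $|\mathcal L'(z)|\gtrsim|z|^{-\alpha}$. The uniform and pointwise rates obtained there for smoothness $s$ are
$$(\log^{3+\epsilon}n/n)^{s/(2s+1+2\alpha\gamma)}.\tag{1.1}$$
Here $\gamma\le1$ is the jump activity index, to be replaced by $1$ when there is a drift and by $2$ when there is a Gaussian part. The accompanying lower bound is proved for a one-dimensional process with a known clock law. It does not apply to the multivariate experiment in which the estimator operates.

We show that (1.1) can be improved by a power of $n$ in every dimension $d\ge2$, and we find the exact rate. We need more than Belomestny (2011) assumes: higher moments, a bound on the first Lévy density, a matching upper bound on the mass of the clock near zero, stable-like scaling of the other components, and a regular characteristic exponent for one of them. Section 4.2 gives the details. Under these conditions, if all components have the same index $\gamma$, the exponent $2\alpha\gamma$ in (1.1) becomes
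$$\max\{\alpha\gamma,\ 2\alpha\gamma-(d-1)\}.$$
Thus each further component lowers the exponent by one, until it has been halved. The matching lower bound is proved in the multivariate experiment and includes the logarithmic factor.

The reason for the gain is that fine features of the Lévy density are visible only in increments over which the clock barely moves. The other components indicate which increments these are. For observed sampling times, Kappus (2015) exploits short increments through a weighted ratio of empirical characteristic functions; see Delaigle and Meister (2008) for the analogue in deconvolution. Here the times are hidden and the laws of the other components are unknown, so the weights must be estimated. A related effect, also with a phase transition, was found by Belomestny and Trabs (2018): for a known clock law, their rate for the diffusion matrix can improve with its rank.

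Section 2 describes the model and Section 3 the estimator. Section 4 states the upper and lower bounds, and Section 5 proves them. Auxiliary results are collected in Section 6.

## 2. Main setup

### 2.1. Time-changed Lévy processes

Let $L=(L^1,\dots,L^d)$, $d\ge2$, have independent components with $\mathrm Ee^{\mathrm iuL^l_t}=e^{t\psi_l(u)}$. Let $\mathcal T$ be nondecreasing and independent of $L$, with $\mathcal T(0)=0$. We take the sampling step as the unit of time and put
$$T_j=\mathcal T(j)-\mathcal T(j-1),\qquad Z_j=Y_j-Y_{j-1},\qquad \mathcal L(z)=\mathrm Ee^{-zT_1}.$$
Given $\mathcal T$, all the variables $Z_j^l$ are independent, and $Z_j^l$ has characteristic function $e^{T_j\psi_l}$. We write $\mathrm E_{\mathcal T}$ for conditional expectation given $\mathcal T$, and $\mathbf F[f](y)=\int e^{\mathrm ivy}f(v)\,dv$.

### 2.2. Statistical problem

We observe $Z_1,\dots,Z_{2n}$. Put $X_j=Z_j^1$ and $\psi=\psi_1$, and let $\nu$ be the Lévy density of $L^1$. Indices $\gamma,\gamma_2,\dots,\gamma_d\in(0,2]$ and $\alpha>1$ are given, with $\psi(u)=O(|u|^\gamma)$ at infinity. The target is
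$$\bar\nu(x)=x^m\nu(x),\qquad m=2\ \text{ if }\gamma\le1,\qquad m=3\ \text{ if }\gamma>1.$$
There is no Gaussian part when $\gamma\le1$, so in both cases $\psi^{(m)}=\mathrm i^m\mathbf F[\bar\nu]$. In particular, the Gaussian variance need not be known. Removing it by further differentiation was suggested in Belomestny (2011).

For a bandwidth $h\in(0,1)$ set
$$\tau=h^\gamma,\qquad b_l=\tau^{1/\gamma_l},\qquad D=\sum_{l=2}^d\frac1{\gamma_l},\qquad S(\tau)=\begin{cases}\tau^{\min(\alpha,D)},&D\ne\alpha,\\ \tau^\alpha\log(e/\tau),&D=\alpha,\end{cases}$$
and
$$\eta=\tau^{-\alpha}\sqrt{S(\tau)\log n/n},\qquad \varepsilon_n(h)=\eta/\sqrt h.$$

## 3. Estimation

### 3.1. Main ideas

Suppose that $w_j$ and $g_j$ are functions of $Z_j^2,\dots,Z_j^d$ with $\mathrm E_{\mathcal T}g_j=T_j\mathrm E_{\mathcal T}w_j$. Conditional independence gives
$$\mathrm E_{\mathcal T}[\mathrm iX_jw_je^{\mathrm iuX_j}]=\psi'(u)\,\mathrm E_{\mathcal T}[g_je^{\mathrm iuX_j}],$$
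so $\psi'$ can be estimated by a ratio. The estimator of Belomestny (2011) corresponds to $w_j=1$, with $g_j$ proportional to the second coordinate or to its square.

At frequency $1/h$ the signal comes from the indices with $T_j\lesssim\tau$. We therefore want weights that are small unless $|Z_j^l|\lesssim b_l$ for all $l\ge2$. Put
$$V_j=Z_j^2/b_2,\qquad \chi_l(v)=\tau\psi_l(v/b_l),\qquad\lambda=\chi_2'.$$
For a smooth $q$ supported near $1$, we have $\mathrm iy\mathbf F[q](y)=-\mathbf F[q'](y)$. Integration by parts yields
$$\mathrm E_{\mathcal T}\big[\mathrm i\tau V_j\mathbf F[q](V_j)\big]=T_j\int q(v)\lambda(v)e^{T_j\chi_2(v)/\tau}dv=T_j\,\mathrm E_{\mathcal T}\big[\mathbf F[q\lambda](V_j)\big].\tag{3.1}$$
This is a localized pair of weights, but $\lambda$ is unknown. We estimate it from one half of the sample, with the roles of the first two coordinates exchanged. Only smooth averages of the estimate matter. As in the estimation of integral functionals [Bickel and Ritov (1988)], their bias is of second order.

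### 3.2. Algorithm

Fix an even $C^\infty$ probability density $\varrho$ supported on $[-1,1]$. Fix a $C^\infty$ function $\mathcal K$ supported on $[-1,1]$ and equal to $1$ near $0$. For $\kappa\in(0,1/4]$ put
$$q(v)=\kappa^{-1}\varrho\big((v-1)/\kappa\big),\qquad \omega_j=\prod_{l=3}^d\mathbf F[q](Z_j^l/b_l),\qquad R=\eta^{-1/2}.$$
If $d=2$, then $\omega_j=1$.

**Step 1.** Let $Q_j=X_j$ if $|n^{-1}\sum_{j\le n}X_j|>1/\log n$, and $Q_j=X_j^2$ otherwise. Put $\hat c=n^{-1}\sum_{j\le n}Q_j$. For $|v-1|\le\kappa$ define $\hat\lambda=\hat c\,\hat B/\hat A$, where
$$\hat A(v)=\frac1n\sum_{j\le n}Q_j\omega_je^{\mathrm ivV_j}\mathbf F[\varrho](V_j/R),\qquad \hat B(v)=\frac1n\sum_{j\le n}\mathrm i\tau V_j\omega_je^{\mathrm ivV_j}\mathbf F[\varrho](V_j/R).$$

**Step 2.** For $j>n$ put $w_j=\omega_j\mathbf F[q\hat\lambda](V_j)$ and $g_j=\mathrm i\tau\omega_jV_j\mathbf F[q](V_j)$. Define
$$\hat N(u)=\frac1n\sum_{j>n}\mathrm iX_jw_je^{\mathrm iuX_j},\qquad \hat M(u)=\frac1n\sum_{j>n}g_je^{\mathrm iuX_j}.$$

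**Step 3.** Set
$$\hat\nu_h(x)=\operatorname{Re}\frac{\mathrm i^{-m}}{2\pi}\int e^{-\mathrm iux}\,\mathcal K(hu)\,(\hat N/\hat M)^{(m-1)}(u)\,du.$$
If a denominator vanishes on the range where it is used, set $\hat\nu_h=0$.

## 4. Asymptotic analysis

### 4.1. Global and local smoothness

Fix $C_0\ge1$. The global class $\mathfrak S_s$ consists of the densities $\nu$ with
$$\int(1+|u|^s)|\mathbf F[\bar\nu](u)|\,du\le C_0.$$
Fix also a nondegenerate compact interval $I$, and a bounded open interval $I'\supset I$ whose closure avoids $0$. The local class $\mathfrak H_s$ consists of the $\nu$ for which $\bar\nu$ has Hölder norm of order $s$ at most $C_0$ on $I'$.

The loss $\|\cdot\|$ is the supremum over $\mathbb R$ for $\mathfrak S_s$, and the supremum over $I$ for $\mathfrak H_s$.

### 4.2. Assumptions

Fix $\delta\in(0,1/2)$ and an even integer $p\ge36/\delta$. Let $\mathcal P$ be the set of models with the following properties.

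**(AL1)** For all $u$,
$$|\psi(u)|\le C_0(1+|u|^\gamma),\qquad-\operatorname{Re}\psi(u)\ge|u|^{\gamma/3}/C_0-C_0.$$
Moreover, $(|x|^m+x^{2m})\nu(x)\le C_0$ and $\int|x|^p\nu(x)dx\le C_0$. The mean $\mu=\mathrm EL^1_1$ satisfies $\mu=0$ or $|\mu|\ge1/C_0$.

**(AL2)** For $l\ge2$ and all $u$,
$$|\psi_l(u)|\le C_0(1+|u|^{\gamma_l}),\qquad-\operatorname{Re}\psi_l(u)\ge|u|^{\gamma_l}/C_0-C_0.$$

**(AL3)** On $[C_0,\infty)$ the function $\psi_2$ is $C^2$, with
$$1/C_0\le v^{1-\gamma_2}|\psi_2'(v)|\le C_0,\qquad v^{2-\gamma_2}|\psi_2''(v)|\le C_0.$$

**(AT1)** The sequence $(T_j)$ is strictly stationary, and its strong mixing coefficient at lag $j$ is at most $e^{-j/C_0}$. Also $\mathrm ET_1=1$ and $\mathrm ET_1^p\le C_0$.

**(AT2)** $\mathrm P(T_1\le t)\le C_0t^{\alpha-1}$ for $t>0$, and $|\mathcal L'(z)|\ge|z|^{-\alpha}/C_0$ for $\operatorname{Re}z\ge C_0$.

The bandwidth will be subject to

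**(AH)** $\tau\le n^{-\delta}$ and $\varepsilon_n(h)\le n^{-\delta}$.

**Remark 4.1.** For large $C_0$, (AL2) and (AL3) hold for symmetric stable processes, for normal inverse Gaussian (NIG) processes, and for Brownian motion plus square integrable jumps. NIG processes satisfy (AL1) with $\gamma=1$. A Gamma clock whose increments have shape $\alpha-1$ and mean $1$ satisfies (AT1) and (AT2). No moments of $L^2,\dots,L^d$ are required. The condition $\mathrm ET_1^{-2/\gamma}<\infty$ of Belomestny (2011) is not needed either.

### 4.3. Uniform and local rates of convergence

Define $K_h$ by $\mathbf F[K_h](u)=\mathcal K(hu)$.

**Theorem 4.2.** There are $\kappa$, $C_*$ and $n_0$, depending only on $\varrho$, $\mathcal K$ and the parameters of $\mathcal P$, such that for $n\ge n_0$ and every $h$ satisfying (AH),
$$\sup_{\mathcal P}\mathrm P\Big(\sup_{x\in\mathbb R}|\hat\nu_h(x)-K_h*\bar\nu(x)|>C_*\varepsilon_n(h)\Big)\le C_*n^{-3}.$$

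Let $\ell_n=\log n$ if $D\neq\alpha$, and $\ell_n=\log^2n$ if $D=\alpha$. Put
$$\vartheta=\gamma\max\{\alpha,2\alpha-D\},\qquad h_n=(\ell_n/n)^{1/(2s+1+\vartheta)},\qquad r_n(s)=h_n^s.$$

**Corollary 4.3.** Let $s>0$ satisfy $\delta<\min(s,\gamma)/(2s+1+\vartheta)$, and let $\mathfrak C$ be $\mathfrak S_s$ or $\mathfrak H_s$. For some $C$ and all large $n$,
$$\sup_{\mathcal P,\ \nu\in\mathfrak C}\mathrm P\big(\|\hat\nu_{h_n}-\bar\nu\|>Cr_n(s)\big)\le n^{-2}.$$
In particular, the error is almost surely $O(r_n(s))$. The same bound holds with a data-driven bandwidth that does not depend on $s$.

For any given $s$, a suitable $\delta$ exists once $p$ is large enough. Table 1 compares $\vartheta$ with the exponent in (1.1).

**Table 1.** Exponent of ill-posedness in models covered by both papers.

| First component | Belomestny (2011) | Corollary 4.3 |
|---|---|---|
| Pure jump, index $\gamma\le1$, no drift | $2\alpha\gamma$ | $\gamma\max\{\alpha,2\alpha-D\}$ |
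| Pure jump, index in $[1/3,1]$, with drift | $2\alpha$ | $\max\{\alpha,2\alpha-D\}$ |
| With Gaussian part, away from $x=0$ | $4\alpha$ | $2\max\{\alpha,2\alpha-D\}$ |

### 4.4. Lower bounds

**Theorem 4.4.** Let $s>0$, and let $\mathfrak C$ be $\mathfrak H_s$ or $\mathfrak S_s$. In the second case assume that $\gamma\in\{1,2\}$ or $s<m-1-\gamma$. If $C_0$ is large enough, there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\tilde\nu}\ \sup_{\mathcal P,\ \nu\in\mathfrak C}\mathrm P\big(\|\tilde\nu-\bar\nu\|\ge c\,r_n(s)\big)>0.$$
The infimum is over all estimators based on $Z_1,\dots,Z_{2n}$. The bound holds already in a submodel where the laws of $\mathcal T,L^2,\dots,L^d$ are fixed.

If $T_1,\dots,T_{2n}$ are observed too, the statement holds with $r_n(s)$ replaced by $(\log n/n)^{s/(2s+1+\alpha\gamma)}$.

The restriction on $s$ in the global case reflects the behaviour $|x|^{m-1-\gamma}$ of $|\bar\nu|$ at the origin for a stable-like density. When $D>\alpha$, the two rates in the theorem coincide.

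### 4.5. Extensions

For $d\ge3$ and $\gamma\le1$, one can dispense with (AL3) at the price of one term in $D$. The second component may then be, for example, compound Poisson.

**Proposition 4.5.** Let $d\ge3$ and $\gamma\le1$. Modify $\mathcal P$ as follows.

- Drop (AL3), and drop (AL2) for $l=2$.
- Require $\mathrm E|L_1^2|^p\le C_0$. Require also either $|\mathrm EL_1^2|\ge1/C_0$, or $\mathrm EL^2_1=0$ and $\operatorname{Var}L^2_1\ge1/C_0$.
- Replace $\gamma/3$ by $\gamma/2$ in (AL1).

Form $Q_j$ and $\hat c$ from the second coordinate instead of the first, and use $w_j=\omega_j$ and $g_j=\omega_jQ_j/\hat c$ in Step 2. Then Theorem 4.2, Corollary 4.3 and Theorem 4.4 hold with $D=\sum_{l\ge3}1/\gamma_l$.

### 4.6. Discussion

Take NIG components and a Gamma clock, the first type of model simulated in Belomestny (2011). If the clock increments have shape $3$, then $\alpha=4$ and the exponent in (1.1) is $8$. Here $\vartheta=7,6,5$ for $d=2,3,4$, and $\vartheta=4$ for $d\ge5$.

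We claim no improvement for clocks whose Laplace transform decays exponentially, such as the integrated Cox–Ingersoll–Ross process. The estimator uses $\alpha$, the scaling indices and constants depending on $\mathcal P$; adaptation to these is not treated. The number of moments has not been optimized. We do not know whether (AL3) can be removed while keeping the full value of $D$.

## 5. Proofs of the main results

Below, $n$ is large and $\lesssim$ hides constants that are uniform over the model class. "With high probability" (w.h.p.) means outside an event of probability $O(n^{-3})$. We write $S=S(\tau)$ and $\varepsilon=\varepsilon_n(h)$. Since $S\ge\tau^\alpha$, (AH) implies
$$nhS\ge nh\tau^\alpha\ge n^{2\delta}\log n,\qquad n^{(\delta-1)/2}\le\eta\le n^{-\delta}.\tag{5.1}$$
Put $\zeta=\tau\psi$ and
$$F_1(z)=\frac{\tau^{-\alpha}}n\sum_{j\le n}T_je^{zT_j/\tau},\qquad G_1(z)=\frac{\tau^{-\alpha}}n\sum_{j\le n}T_je^{zT_j/\tau}\,\mathrm E_{\mathcal T}\omega_j.$$
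Define $F_2$ and $G_2$ in the same way from $j>n$. For either half of the sample,
$$G(z)=\int F\Big(z+\sum_{l\ge3}\chi_l(v_l)\Big)\prod_{l\ge3}q(v_l)\,dv_l.\tag{5.2}$$
Finally, let $c_1=1/(8C_0)$ and $\mathcal D=\{z:\operatorname{Re}z\le-c_1,\ |z|\le4dC_0\}$.

### 5.1. Proof of Theorem 4.2

We condition on a clock in the event $\Omega_0$ of Lemma 6.2. Throughout, $|u|\le1/h$.

**The denominators.** By (AL1), $\operatorname{Re}\zeta(u)\le0$ and $|\zeta(u)|\le2C_0$. For $v\in[1/2,3/2]$, (AL2) and (AL3) give
$$\operatorname{Re}\chi_l(v)\le-c_1,\qquad|\chi_l(v)|\le4C_0,\qquad|\lambda(v)|\asymp1,\qquad|\lambda'(v)|\lesssim1.$$
Every characteristic exponent $\chi$ satisfies
$$|\chi(x+y)-\chi(x)-\chi(y)|\le2\sqrt{|\chi(x)||\chi(y)|},$$
by the Cauchy–Schwarz inequality in the Lévy–Khintchine formula. Hence $|\chi_l(v)-\chi_l(1)|\lesssim(\tau+\kappa^{\gamma_l})^{1/2}$ on $J=[1-2\kappa,1+2\kappa]$, with a constant independent of $\kappa$.

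Define
$$a(v)=G_1(\chi_2(v)),\qquad\Phi(z)=\int q(v)\lambda(v)G_2(z+\chi_2(v))\,dv,\qquad z_0=\sum_{l\ge2}\chi_l(1).$$
By (5.2) and Lemma 6.2(iii), the differences
$$a(v)-F_1(z_0),\qquad\Phi(\zeta(u))-\lambda(1)F_2(\zeta(u)+z_0)$$
tend to zero uniformly as $\kappa,\tau\to0$. Both $z_0$ and $\zeta(u)+z_0$ lie in $\mathcal D$. We can therefore fix $\kappa$ so that
$$|a|\asymp1,\ \ |a'|\lesssim1\ \text{ on }J;\qquad|\Phi(\zeta(u))|\gtrsim1,\quad|\Phi^{(k)}(\zeta(u))|\lesssim1\quad(k\le2).\tag{5.3}$$

**The preliminary estimate.** Put
$$\Psi(z)=\int q(v)\big(\hat\lambda(v)-\lambda(v)\big)G_2(z+\chi_2(v))\,dv,\qquad J_0=[1-\kappa,1+\kappa].$$
We claim that w.h.p.
$$\sup_{J_0}|\hat\lambda|\lesssim1,\qquad\sup_u|\Psi^{(k)}(\zeta(u))|\lesssim\eta\quad(k\le2).\tag{5.4}$$

By the last assertion of Lemma 6.3, Step 1 selects w.h.p. $Q_j=X_j$ if $\mu\ne0$, and $Q_j=X_j^2$ if $\mu=0$. We may thus work with this deterministic choice. Then $\mathrm E_{\mathcal T}Q_j=cT_j$, where $c=\mu$ or $c=\operatorname{Var}L_1^1$, respectively. By (AL1) and the inequality $-\operatorname{Re}\psi(u)\le u^2\operatorname{Var}(L_1^1)/2$, we have $|c|\gtrsim1$. The same lemma gives $\hat c/c=1+O(\eta)$. It suffices to prove (5.4) with $\lambda^\circ=c\hat B/\hat A$ in place of $\hat\lambda$.

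Let $\varrho_R(v)=R\varrho(Rv)$ and $a_R=\varrho_R*a$. We have
$$\mathrm E_{\mathcal T}\big[e^{\mathrm ivV_j}\mathbf F[\varrho](V_j/R)\big]=(\varrho_R*e^{T_j\chi_2/\tau})(v).$$
This identity and its derivative show that on $J_0$
$$\tau^{-\alpha}\hat A/c=a_R+\xi_A,\qquad\tau^{-\alpha}\hat B=\varrho_R*(\lambda a)+\xi_B,$$
where $\xi_A$ and $\xi_B$ are conditionally centred. On $J_0$ we also have $|a_R|\asymp1$ and $|a_R'|\lesssim1$.

Apply Lemma 6.3 with $f(y)=R^{-1/2}e^{\mathrm ivy}\mathbf F[\varrho](y/R)$ and $H(X_j)=Q_j$. Apply it again with $f(y)=R^{-3/2}ye^{\mathrm ivy}\mathbf F[\varrho](y/R)$ and $H=\tau$. This gives, w.h.p.,
$$\sup_{J_0}|\xi_A|\lesssim\eta R^{1/2}=\eta^{3/4},\qquad\sup_{J_0}|\xi_B|\lesssim\eta R^{3/2}=\eta^{1/4}.$$
The function $e_R=\varrho_R*(\lambda a)-\lambda a_R$ is $O(1/R)=O(\eta^{1/2})$. Consequently
$$\lambda^\circ-\lambda=\frac{e_R+\xi_B-\lambda\xi_A}{a_R+\xi_A}=\frac{e_R+\xi_B-\lambda\xi_A}{a_R}+O(\eta).\tag{5.5}$$
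This proves the first part of (5.4).

For the second part put $\beta_u(v)=q(v)G_2^{(k)}(\zeta(u)+\chi_2(v))/a_R(v)$. This function is supported on $J_0$ and has bounded $C^1$ norm. Since $\varrho$ is even,
$$\int\beta_ue_R=\frac12\iint_{J^2}\varrho_R(v-v')\big(\lambda(v')-\lambda(v)\big)\big(a(v')\beta_u(v)-a(v)\beta_u(v')\big)\,dv\,dv'.$$
The last two factors are each $O(|v-v'|)$, so the integral is $O(R^{-2})=O(\eta)$.

The integrals $\int\beta_u\lambda\xi_A$ and $\int\beta_u\xi_B$ are sums of the kind treated in Lemma 6.3, with parameter $u$. The respective choices are
$$f(y)=\mathbf F[\varrho](y/R)\,\mathbf F[\beta_u\lambda](y),\quad H(X_j)=Q_j/c;\qquad f(y)=-\mathbf F[\varrho](y/R)\,\mathbf F[\beta_u'](y),\quad H=\tau.$$
Both functions $f$ are bounded, and their $L^2$ norms are bounded by Plancherel's theorem. Both integrals are therefore w.h.p. $O(\eta)$, uniformly in $u$. With (5.5), this proves (5.4).

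**Linearization.** Now condition also on a first half of the sample for which (5.4) holds. By (3.1),
$$\tau^{-\alpha}\hat M=\Phi\circ\zeta+\xi_M,\qquad\tau^{-\alpha}\hat N=\psi'\cdot(\Phi+\Psi)\circ\zeta+\xi_N,$$
where $\xi_M$ and $\xi_N$ are conditionally centred. Apply Lemma 6.3 with $H(x)=x^ke^{\mathrm iux}$, $k=1,2,3$, and with $H(x)=\sqrt\tau e^{\mathrm iux}$. Uniformly in $u$, we get w.h.p.
$$|\xi_N|+|\xi_N'|+|\xi_N''|\lesssim\eta,\qquad|\xi_M|\lesssim\sqrt\tau\,\eta,\qquad|\xi_M'|+|\xi_M''|\lesssim\tau\eta.\tag{5.6}$$
Put $\Theta=1/(\Phi\circ\zeta+\xi_M)$ and $U=(\Psi\circ\zeta-\xi_M)\Theta$. Then
$$\hat N/\hat M-\psi'=\xi_N\Theta+\psi'U,\qquad|\Theta|\lesssim1,\qquad\Big|\Theta-\frac1{\Phi\circ\zeta}\Big|+|U|\lesssim\eta.$$
We show that
$$(\hat N/\hat M-\psi')^{(m-1)}=\frac{\xi_N^{(m-1)}}{\Phi\circ\zeta}+\mathcal R,\qquad\int_{-1/h}^{1/h}|\mathcal R|\lesssim\varepsilon.\tag{5.7}$$

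Let $m=2$. By (5.3), (5.4) and (5.6),
$$|\Theta'|\lesssim\tau|\psi'|+\eta,\qquad|U'|\lesssim\eta\tau(1+|\psi'|).$$
Hence
$$|\mathcal R|\lesssim\eta^2+\eta\big(|\psi''|+\tau|\psi'|+\tau|\psi'|^2\big).$$
By Lemma 6.1(ii) and the Cauchy–Schwarz inequality, the bracket has integral $O(h^{-1/2})$. Thus $\int|\mathcal R|\lesssim\varepsilon^2+\varepsilon$.

Let $m=3$, so that $\tau\le h$. Lemma 6.1(ii) gives $|\psi'|\lesssim\tau^{-1/2}$ and $|\psi''|\lesssim1$. It follows that $|\Theta^{(k)}|\lesssim\tau^{k/2}$ and $|U^{(k)}|\lesssim\eta\tau^{k/2}$ for $k\le2$. By Leibniz's rule,
$$|\mathcal R|\lesssim\eta^2+\eta\big(\sqrt\tau+|\psi'''|\big).$$
Again the bracket has integral $O(h^{-1/2})$. This proves (5.7).

**The leading term.** It remains to bound
$$\Xi(x)=\int e^{-\mathrm iux}\mathcal K(hu)\frac{\xi_N^{(m-1)}(u)}{\Phi(\zeta(u))}\,du.$$
This is the conditionally centred version of $\tau^{-\alpha}n^{-1}\sum_{j>n}(\mathrm iX_j)^mw_j\phi(X_j-x)$, where
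$$\phi(y)=\int e^{\mathrm iuy}\frac{\mathcal K(hu)}{\Phi(\zeta(u))}\,du.$$
Plancherel's theorem and one integration by parts give
$$\|\phi\|_2\lesssim h^{-1/2},\qquad|\phi(y)|\lesssim h^{-1}(1+|y|)^{-1}.\tag{5.8}$$
By Lemma 6.1(iii), the functions $H_x(y)=\sqrt h\,y^m\phi(y-x)$ satisfy the conditions of Lemma 6.3. Hence w.h.p.
$$\sup_{|x|\le n^4}|\Xi(x)|\lesssim\eta/\sqrt h=\varepsilon.$$

For $|x|>n^4$, use $|y^m\phi(y-x)|\lesssim h^{-1}(1+|y|)^4/|x|$. By (6.2) and Lemma 6.1(i), the variables $(1+|X_j|)^4$ and their conditional means are w.h.p. $O(n)$. By (5.1), $|\Xi(x)|\lesssim n^2/|x|\le\varepsilon$.

Since $\psi^{(m)}=\mathrm i^m\mathbf F[\bar\nu]$, the theorem follows. ∎

### 5.2. Proof of Corollary 4.3

We first check that $\|K_h*\bar\nu-\bar\nu\|\le C_1h^s$. On $\mathfrak S_s$ this follows from $|1-\mathcal K(hu)|\lesssim|hu|^s$. On $\mathfrak H_s$ it follows from Taylor's formula, because $\bar\nu$ is bounded on $\mathbb R$ and $K_1$ is a Schwartz function with integral $1$ and vanishing higher moments.

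We have $\varepsilon_n(h_n)\asymp h_n^s$, and every $h\asymp h_n$ satisfies (AH) for large $n$. Theorem 4.2 gives the probability bound, and the Borel–Cantelli lemma gives the almost sure one.

For unknown $s$ we use the method of Lepski (1990). Let $\mathcal H$ be the set of the $O(\log n)$ dyadic bandwidths satisfying (AH), and put
$$\hat h=\max\big\{h\in\mathcal H:\ \|\hat\nu_h-\hat\nu_{h'}\|\le4C_*\varepsilon_n(h')\text{ for all }h'\in\mathcal H,\ h'\le h\big\}.$$
Let $h^*\asymp h_n$ be the largest $h\in\mathcal H$ with $C_1h^s\le C_*\varepsilon_n(h)$. The function $\varepsilon_n$ is decreasing. With probability at least $1-n^{-2}$, therefore, $\|\hat\nu_{h'}-\bar\nu\|\le2C_*\varepsilon_n(h')$ for all $h'\le h^*$ in $\mathcal H$. On this event $\hat h\ge h^*$, and $\|\hat\nu_{\hat h}-\bar\nu\|\le6C_*\varepsilon_n(h^*)$. ∎

### 5.3. Proof of Theorem 4.4

For a positive function $F$ write $\mathcal I(f\mid F)=\int f^2/F$. This functional is jointly convex, and the Cauchy–Schwarz inequality gives
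$$\mathcal I(f*g\mid F*G)\le\mathcal I(f\mid F)\,\mathcal I(g\mid G).\tag{5.9}$$

**The clock and the other components.** Let $\mathcal T$ be the Gamma process whose increments have density $\pi(t)\propto t^{\alpha-2}e^{-(\alpha-1)t}$. Then $\mathcal L'(z)=-(1+z/(\alpha-1))^{-\alpha}$, and the $Z_j$ are i.i.d.

For $l\ge2$ take $\psi_l(v)=-|v|^{\gamma_l}$. Let $\tilde p_t$ be the density of $(L_t^2,\dots,L_t^d)$. Scaling and unimodality give
$$\tilde p_{t'}\gtrsim(t/t')^D\,\tilde p_t,\qquad0<t\le t'\le1.\tag{5.10}$$

**The first component.** Let $L^0$ have exponent $1-(1+u^2)^{\gamma/2}$, and let $p_t$ be the density of $L^0_t$. This law is a mixture of centred Gaussians with variance $2\Sigma_t$, where
$$\mathrm Ee^{-z\Sigma_t}=\exp\{t-t(1+z)^{\gamma/2}\}.$$
Fix an integer $k_0>\max(2,\alpha\gamma)$. By convexity,
$$\mathcal I(p_t^{(k_0)}\mid p_t)\le k_0!\,\mathrm E(2\Sigma_t)^{-k_0}\lesssim\int_0^\infty z^{k_0-1}\mathrm Ee^{-z\Sigma_t}dz\lesssim(t\wedge1)^{-2k_0/\gamma}.\tag{5.11}$$

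The Lévy density of $L^0$ vanishes if $\gamma=2$. Otherwise it is a multiple of
$$\int_0^\infty y^{-(3+\gamma)/2}e^{-y-x^2/(4y)}dy,$$
which is smooth off $0$ and is $O(|x|^{-1-\gamma}e^{-|x|/2})$. The $m$th derivative of the exponent is $O((1+|u|)^{\gamma-m})$. Hence the integral defining $\mathfrak S_s$ is finite for $s<m-1-\gamma$.

If $\gamma=1$, we add to $L^0$ an independent symmetric jump process that raises the Lévy density to $Cx^{-2}/\cosh(x/2)$. The integral is then finite for every $s$, and (5.11) persists by (5.9).

Put $f_0(x)=c_f/\cosh x$, where $c_f$ makes it a probability density. We have $f_0(x-y)\ge e^{-|y|}f_0(x)$ and $\sup_{t\le1}\mathrm E|L^0_t|<\infty$. Hence $f_0*p_t\gtrsim f_0$ for $t\le1$, and so, uniformly in $k\ge1$,
$$f_0^{*k}*p_{t'}\gtrsim f_0^{*k}*p_t,\qquad0<t\le t'\le1.\tag{5.12}$$

Let $h=h_n$ and $\theta=c_0h^s$. Choose $n_h\asymp1/h$ disjoint intervals $[x_i-h,x_i+h]\subset I$, and put
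$$\varrho_i(x)=\varrho((x-x_i)/h),\qquad\varphi_i=h^{k_0}\varrho_i^{(k_0)},\qquad f_i=f_0+\theta\varphi_i.$$
For large $n$, each $f_i$ is a centred probability density with $f_i\le(1+C\theta)f_0$. Under hypothesis $i\in\{0,\dots,n_h\}$, let $L^1$ be the sum of $L^0$ and an independent compound Poisson process with rate $1$ and jump density $f_i$.

In both smoothness classes, the perturbation $\theta x^m\varphi_i$ has norm $O(\theta h^{-s})=O(c_0)$. For large $C_0$, all hypotheses therefore belong to $\mathcal P$ and to $\mathfrak C$. Their targets are separated on $I$ by a constant times $\theta$.

**The divergence given the clock.** We reveal the number $\mathcal N$ of compound Poisson jumps in each increment, which can only help the statistician. Let $P_{i,t}$ be the density of $(\mathcal N,Z_1)$ given $T_1=t$, and put $P_i=\int P_{i,t}\pi(t)dt$.

The hypotheses agree on $\{\mathcal N=0\}$. For $k\ge1$, telescoping gives
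$$|(f_i^{*k}-f_0^{*k})*p_t|\le k(1+C\theta)^k\,\theta\,f_0^{*(k-1)}*|\varphi_i*p_t|.$$
Put $z_t=\min\{1,\tau/(t\wedge1)\}^{k_0/\gamma}$. By (5.9) and (5.11),
$$\mathcal I(\varphi_i*p_t\mid f_0*p_t)\le\min\big\{\mathcal I(\varphi_i\mid f_0),\ h^{2k_0}\mathcal I(\varrho_i\mid f_0)\,\mathcal I(p_t^{(k_0)}\mid p_t)\big\}\lesssim hz_t^2.$$
Use (5.9) once more and sum over the Poisson law of $\mathcal N$. For small $\theta$ this gives
$$\chi^2(P_{i,t},P_{0,t})\lesssim\theta^2hz_t^2\sum_{k\ge1}e^{-t}\frac{t^k}{k!}k^2(1+C\theta)^{2k}\lesssim\theta^2hz_t^2\,te^{(\alpha-1)t/2}.\tag{5.13}$$
If the clock is observed, integration against $\pi$ bounds the divergence per observation by $C\theta^2h\tau^\alpha$.

**The effect of hiding the clock.** On $\{\mathcal N\ge1\}$, (5.10), (5.12) and the form of the Poisson weights give
$$P_{0,t'}\gtrsim(t'/t)^{1-D}P_{0,t},\qquad t\le t'\le1.$$
For $t\le1/2$ it follows that, on this set,
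$$P_0\gtrsim P_{0,t}\,t^{D-1}\int_t^1y^{\alpha-D-1}dy\asymp P_{0,t}\,\frac{S(t)}t.\tag{5.14}$$
Split $P_i-P_0=\int(P_{i,t}-P_{0,t})\pi(t)dt$ at $t=1/2$. For $t\le1/2$, use Minkowski's inequality in $L^2(1/P_0)$, together with (5.13) and (5.14). For $t>1/2$, use convexity and (5.13). We obtain
$$\chi^2(P_i,P_0)^{1/2}\lesssim\theta\sqrt h\Big(\int_0^{1/2}t^{\alpha-1}S(t)^{-1/2}z_t\,dt+\tau^{k_0/\gamma}\Big).$$
Now $S(t)\ge(t/\tau)^\alpha S(\tau)$ for $t\le\tau$, and $S(t)\ge S(\tau)$ for $\tau\le t\le1$. Since $k_0/\gamma>\alpha$, the bracket is $O(\tau^\alpha S(\tau)^{-1/2})$.

The Kullback–Leibler divergence between the full samples is thus at most
$$2n\chi^2(P_i,P_0)\lesssim\theta^2\log n/\varepsilon_n(h)^2\lesssim c_0^2\log n.$$
For small $c_0$ this is below $\frac1{10}\log n_h$. Under such a bound, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least half the separation, under some hypothesis, with probability bounded away from zero. This is the first claim.

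For an observed clock, use the bound stated after (5.13) and take $h=(\log n/n)^{1/(2s+1+\alpha\gamma)}$. ∎

### 5.4. Proof of Proposition 4.5

Lemma 6.2 holds for any $D>0$. Lemma 6.3 holds with the same proof when the factor $f(V_j)$ is omitted and $X_j$ is replaced by the pair $(X_j,Z_j^2)$. In particular, $\hat c/c=1+O(\eta)$ w.h.p., where $c$ is now the mean or the variance of $L^2_1$.

The representation of $\hat M$ and $\hat N$ in Section 5.1 holds with $\Phi=(c/\hat c)G_2$ and $\Psi=G_2-\Phi$. Since $\operatorname{Re}\chi_3\le-c_1$, the bounds on $\Phi$ in (5.3) follow as before, with $z_0=\sum_{l\ge3}\chi_l(1)$. The bounds on $\Psi$ in (5.4) are immediate.

In (5.6) we now have only $|\xi_M|+|\xi_M'|\lesssim\eta$. Hence
$$U'=-\frac{\xi_M'}{\Phi\circ\zeta}+O(\eta\tau|\psi'|+\eta^2).$$
This adds $O(\eta^2|\psi'|)$ to $\mathcal R$. Its integral is $O(\eta^2(h\tau)^{-1/2})=O(\varepsilon^2)$, because $\tau\ge h$.

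It also adds a second leading term, $-\psi'\xi_M'/(\Phi\circ\zeta)$, with kernel
$$\phi_1(y)=\int e^{\mathrm iuy}\frac{\mathcal K(hu)\psi'(u)}{\Phi(\zeta(u))}\,du.$$
By Lemma 6.1(ii), $\phi_1$ satisfies (5.8). By Lemma 6.1(iv),
$$\mathrm E_{\mathcal T}\big|\sqrt h\,Q_jX_j\phi_1(X_j-x)\big|^2\lesssim(T_j+T_j^4)(1+T_j^2)\lesssim T_j+T_j^6.$$
This term is therefore bounded in the same way as $\Xi$, and the upper bounds follow.

For the lower bound let $L^2$ be a standard Poisson process. Since $\mathrm P(L^2_{t'}=k)\ge e^{-1}\mathrm P(L^2_t=k)$ for $t\le t'\le1$, inequality (5.10) holds with the new $D$. The rest of Section 5.3 is unchanged. ∎

## 6. Auxiliary results

### 6.1. Some bounds for Lévy processes

**Lemma 6.1.** Assume (AL1), and let $f\ge0$ be integrable.

(i) For even $k\le p$, $\mathrm E(L_t^1)^k\lesssim t+t^k$.

(ii) We have $\|\psi''\|_\infty+\|\psi^{(m)}\|_2\lesssim1$, and $|\psi'|\lesssim\tau^{-1/2}$ on $[-1/h,1/h]$. If $\gamma\le1$, then also $\int_{-1/h}^{1/h}|\psi'|^2\lesssim1/\tau$.

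(iii) $\mathrm E[(L^1_t)^{2m}f(L_t^1)]\lesssim(t+t^{2m})\|f\|_1$.

(iv) If $\gamma\le1$ and (AL1) holds with $\gamma/2$ in place of $\gamma/3$, then $\mathrm E[(L^1_t)^2f(L_t^1)]\lesssim(1+t^2)\|f\|_1$.

*Proof.* Let $\sigma^2$ be the Gaussian variance. For $r\le1$ put $\Lambda_r=\int_{|x|>r}\nu$ and
$$\psi^{[r]}(u)=\psi(u)-\int_{|x|>r}(e^{\mathrm iux}-1)\nu(x)\,dx.$$
This is the exponent of the process with the jumps larger than $r$ removed. Averaging $-\operatorname{Re}\psi$ over $[0,1/r]$ gives
$$\Lambda_r+r^{-2}\Big(\sigma^2+\int_{|x|\le r}x^2\nu\Big)\lesssim r^{-\gamma}.$$
Hence $|\psi^{[r]}(1/r)|\lesssim r^{-\gamma}$. Taylor's formula then bounds the mean of the truncated process by $Cr^{1-\gamma}$. Its $k$th cumulant at time $1$ is therefore $O(r^{k-\gamma})$ for every $k\ge1$.

(i) Taking $r=1$ shows that the first $p$ cumulants of $L_1^1$ are bounded. The moment is thus a polynomial in $t$ of degree at most $k$, with bounded coefficients and no constant term.

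(ii) The first bound follows from the bounded variance and from $\|\bar\nu\|_2\lesssim1$. The Cauchy–Schwarz inequality gives
$$|\psi'(u)-\mathrm i\mu|^2\le2\operatorname{Var}(L_1^1)\,|\operatorname{Re}\psi(u)|,$$
which proves the second. For the third, write $\psi'=(\psi^{[h]})'+\mathrm i\mathbf F[x\nu1_{|x|>h}]$. The first summand is $O(h^{1-\gamma})$ on $[-1/h,1/h]$. Since $x^2\nu\le C_0$, the squared $L^2$ norm of the second is at most $2\pi C_0\Lambda_h$. The integral is thus $O(h^{1-2\gamma}+h^{-\gamma})=O(1/\tau)$.

(iii) Let $t\le1$ and $r=t^{1/\gamma}$. Write
$$L_t^1=W'+W''+\sum_{i\le\mathcal N}J_i.$$
Here $W'$ and $W''$ are independent copies of the truncated process at time $t/2$, the $J_i$ are the large jumps, and $\mathcal N$ is Poisson with mean $t\Lambda_r\lesssim1$. Then
$$(L_t^1)^{2m}\le(\mathcal N+2)^{2m}\Big(W'^{2m}+W''^{2m}+\sum_{i\le\mathcal N}J_i^{2m}\Big).$$

The cumulant bounds give $\mathrm EW'^{2m}\lesssim r^{2m}$. The density of $W''$ is at most $e^{t\Lambda_r}\int e^{t\operatorname{Re}\psi/2}\lesssim r^{-3}$. Integrating over $W''$ first, we see that the term with $W'^{2m}$ contributes $O(r^{2m-3}\|f\|_1)$. The term with $W''^{2m}$ is symmetric. For both values of $m$ we have $r^{2m-3}\le t$.

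Integrating over $J_i$ first, we see that the jumps contribute at most
$$\mathrm E[\mathcal N(\mathcal N+2)^{2m}]\,\Lambda_r^{-1}\|x^{2m}\nu\|_\infty\|f\|_1\lesssim t\|f\|_1.$$

For $t>1$, split $L_t^1$ into two independent halves. Each has a bounded density and $2m$th moment $O(t^{2m})$, so the argument used for $W'$ applies.

(iv) Repeat the proof of (iii) with the power $2$ in place of $2m$. The density of $W''$ is now $O(r^{-2})$. ∎

### 6.2. Exponential inequalities for the clock

We use Theorem 2 of Merlevède, Peligrad and Rio (2009). It applies to centred real variables $\xi_j$ that are bounded by $B$ and have strong mixing coefficients at most $e^{-cj}$. For $n\ge2$ it gives
$$\mathrm P\Big(\Big|\sum_{j\le n}\xi_j\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{nv^2+B^2+xB\log^2n}\Big),$$
where $c'>0$ depends only on $c$ and $v^2=\sup_i\big(\operatorname{Var}\xi_i+2\sum_{j>i}|\operatorname{Cov}(\xi_i,\xi_j)|\big)$.

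Put $\varpi(t)=\min\{1,\tau/(t\wedge1)\}^D$.

**Lemma 6.2.** Under (AT1), (AT2) and (AH), there is a $\mathcal T$-measurable event $\Omega_0$ of high probability on which the following hold for each half of the sample. The constants do not depend on $\kappa$.

(i) $\max_jT_j\le n^{\delta/6}$, $\ n^{-1}\sum T_j^4\lesssim1$, and $|n^{-1}\sum T_j-1|\lesssim\eta$.

(ii) $n^{-1}\sum(\tau+T_j+T_j^6)\varpi(T_j)\lesssim S$.

(iii) For $F=F_1,F_2$, we have $|F^{(k)}|\lesssim1$ on $\{\operatorname{Re}z\le-c_1\}$ for $k\le4$, and $|F|\gtrsim1$ on $\mathcal D$.

*Proof.* By Markov's inequality, the bound on the maximum fails with probability $O(n^{-5})$.

Suppose that $|f|\le B$ and $\mathrm E|f(T_1)|\le A$. The covariance of the sequence $f(T_j)$ at lag $j$ is $O(\min\{AB,B^2e^{-j/C_0}\})$. Hence $v^2\lesssim AB\log n+B^2/n$, and w.h.p.
$$\Big|\frac1n\sum f(T_j)-\mathrm Ef(T_1)\Big|\lesssim\log^3n\,\big(\sqrt{AB/n}+B/n\big).\tag{6.1}$$
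The right side is $o(A)$ if $nA/B\gtrsim n^\delta$.

(i) Apply (6.1) to $t$ and $t^4$, each multiplied by $1_{t\le n^{\delta/6}}$, and use (5.1). The truncation changes $\mathrm ET_1$ by $O(n^{-5})$.

(ii) Decompose the range of $T_1$ dyadically and use (AT2). This gives
$$\mathrm E\big[(\tau+T_1+T_1^6)\varpi(T_1)\big]\lesssim\sum_{k\ge0:\ 2^k\tau\le2}(2^k\tau)^\alpha2^{-kD}+\tau^D\lesssim S.$$
Apply (6.1) to the truncated function, with $A\asymp S$ and $B\asymp n^\delta$. By (5.1), $nA/B\gtrsim n^\delta$.

(iii) On the half-plane,
$$|F^{(k)}(z)|\lesssim\tau^{1-\alpha}n^{-1}\sum e^{-c_1T_j/(2\tau)}.$$
This is bounded, by (6.1) with $B=1$ and $A\asymp\tau^{\alpha-1}$. For fixed $z\in\mathcal D$, (6.1) with $B\asymp\tau$ and $A\asymp\tau^\alpha$ gives
$$F(z)=-\tau^{-\alpha}\mathcal L'(-z/\tau)+o(1).$$
By (AT2), the main term has modulus at least $(4dC_0)^{-\alpha}/C_0$. Apply this on a sufficiently fine fixed net of $\mathcal D$, and use the bound on $F'$. ∎

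### 6.3. Uniform deviation bounds for weighted sums

**Lemma 6.3.** Assume (AL1), (AL2) and (AH). Let $j$ range over one half of the sample. Condition on the other half and on a clock in $\Omega_0$. Let
$$\xi_j(\theta)=\omega_jf_\theta(V_j)H_\theta(X_j),$$
where $\theta$ ranges over an interval of length at most $n^C$ and $|\partial_\theta\xi_j|\le n^C(1+|X_j|)^4$. Suppose that, uniformly in $\theta$,
$$\|f_\theta\|_\infty+\|f_\theta\|_2\lesssim1,\qquad|H_\theta(x)|\lesssim h^{-1/2}(1+|x|)^3,\qquad\mathrm E|H_\theta(L_t^1)|^2\lesssim\tau+t+t^6.$$
Then w.h.p.
$$\sup_\theta\Big|\frac{\tau^{-\alpha}}n\sum_j\big(\xi_j(\theta)-\mathrm E_{\mathcal T}\xi_j(\theta)\big)\Big|\lesssim\eta.$$
Moreover, w.h.p. $n^{-1}\sum X_j=\mu+O(\eta)$ and, if $\mu=0$, $n^{-1}\sum X_j^2=\operatorname{Var}L_1^1+O(\eta)$.

The condition on $\partial_\theta\xi_j$ holds in all applications in Section 5, since $h^{-1}$, $\tau^{-1}$ and $R$ are at most $n$.

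*Proof.* By (AL2) and Fourier inversion, the density of $L_t^l/b_l$ is $O\big((\tau/(t\wedge1))^{1/\gamma_l}\big)$. For any $f$ bounded in both $L^\infty$ and $L^2$, it follows that
$$\mathrm E|f(L_t^l/b_l)|^2\lesssim\min\{1,\tau/(t\wedge1)\}^{1/\gamma_l}.$$
Conditional independence of the coordinates and Lemma 6.2(ii) give
$$\frac1n\sum\mathrm E_{\mathcal T}|\xi_j(\theta)|^2\lesssim\frac1n\sum(\tau+T_j+T_j^6)\varpi(T_j)\lesssim S.$$

By Lemma 6.1(i), Lemma 6.2(i) and $p\ge36/\delta$,
$$\mathrm P(|X_j|>n^{\delta/3}\mid\mathcal T)\lesssim n^{-6},\qquad\mathrm E_{\mathcal T}\big[(1+|X_j|)^31_{|X_j|>n^{\delta/3}}\big]\lesssim n^{-5}.\tag{6.2}$$
We may therefore multiply $\xi_j$ by $1_{|X_j|\le n^{\delta/3}}$. W.h.p. this leaves the sum unchanged, and it changes the means by $O(n^{-4})$.

The truncated summands are independent and of size $O(h^{-1/2}n^\delta)$. Apply Bernstein's inequality on a grid of $\theta$ of polynomial size. W.h.p. the centred averages on the grid are bounded by a constant times
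$$\sqrt{S\log n/n}+h^{-1/2}n^\delta\log n/n.$$
By (5.1), this is at most $2\sqrt{S\log n/n}=2\tau^\alpha\eta$. The derivative bound extends the estimate to all $\theta$.

For the last assertion, apply the same truncation and Bernstein's inequality to $X_j$ and $X_j^2$. Their average conditional variances are bounded, by Lemmas 6.1(i) and 6.2(i). The averages thus differ from their conditional means by $O(\sqrt{\log n/n})=O(\eta)$. These means are $\mu\,n^{-1}\sum T_j$ and, when $\mu=0$, $\operatorname{Var}(L_1^1)\,n^{-1}\sum T_j$. Lemma 6.2(i) completes the proof. ∎

## References

Basawa, I. V. and Brockwell, P. J. (1982). Non-parametric estimation for non-decreasing Lévy processes. *J. Roy. Statist. Soc. Ser. B* **44**.

Belomestny, D. (2011). Statistical inference for time-changed Lévy processes via composite characteristic function estimation. *Ann. Statist.* **39** 2205–2242.

Belomestny, D. and Panov, V. (2013). Estimation of the activity of jumps in time-changed Lévy models. *Electron. J. Stat.* **7** 2970–3003.

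Belomestny, D. and Trabs, M. (2018). Low-rank diffusion matrix estimation for high-dimensional time-changed Lévy processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **54**. arXiv:1510.04638.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50**.

Bull, A. D. (2014). Estimating time-changes in noisy Lévy models. *Ann. Statist.* **42** 2026–2057.

Carr, P., Geman, H., Madan, D. B. and Yor, M. (2003). Stochastic volatility for Lévy processes. *Math. Finance* **13**.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli* **14**.

Figueroa-López, J. E. (2009). Nonparametric estimation of time-changed Lévy models under high-frequency data. *Adv. in Appl. Probab.* **41**.

Kappus, J. (2015). Nonparametric estimation for irregularly sampled Lévy processes. arXiv:1511.05780.

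Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections* **5**. arXiv:1202.4777.

Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* **15** 223–248.

Rubin, H. and Tucker, H. G. (1959). Estimating the parameters of a differential process. *Ann. Math. Statist.* **30**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
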